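\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Condition-Number-Free Exceptional Radius for Vector-Field Mirror Descent with Deterministic Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mirror descent driven by a vector field that is computed deterministically from function values at resolution $\epsilon$. For objectives on $\R^d$ with uniform Hessian bounds and condition number $\kappa$, Hayashi proved a last-iterate certificate whose error floor is the variation of the objective on a ball of radius of order $\kappa^{3/2}\epsilon\sqrt d$ about the minimizer. We obtain the radius $C\epsilon d$, with $C$ an absolute constant, for every finite convex function. No smoothness, strong convexity or Lipschitz constant is needed. The field comes from an adaptive stencil of polynomial size, and any two points evaluated during the whole run are at least $\epsilon$ apart. Explicit stepsizes reach the new floor without any condition on the trajectory. Conversely, no deterministic method with $N$ such evaluations achieves a radius of order smaller than $\epsilon d/\log N$. For $L$-smooth objectives, the optimal deterministic floor is $L\epsilon^2d\min\{\kappa,d\}$ up to logarithmic factors.
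\end{abstract}

\section{Introduction}

\subsection{Problem setting and contributions}

Mirror descent can be run with any vector $\Omega_j$ in the role of the gradient:
\begin{equation}\label{eq:md}
\nabla\Phi(x_{j+1})=\nabla\Phi(x_j)-\eta_j\Omega_j .
\end{equation}
When $\Omega_j$ is built from values of $f$ at spacing $\epsilon$, one expects convergence only down to a floor. Let $x_*$ minimize $f$, let $U_r(x)$ be the closed Euclidean ball of radius $r$ about $x$, and put
\[
E(r):=\max_{y\in U_r(x_*)}f(y)-f(x_*).
\]
Hayashi \cite[Sect.~6]{H} takes for $\Omega_j$ a rescaled vector of coordinate central differences. He assumes that $f\in C^2$ with $\mu I\preceq\nabla^2f\preceq LI$, and that every step satisfies a trajectory-wise relative-smoothness condition. With $\kappa=L/\mu$, the last iterate $\widehat x_t$ of his stopped procedure satisfies
\begin{equation}\label{eq:H}
f(\widehat x_t)-f(x_*)\le\max\Big\{\frac{D_\Phi(x_*\|x_1)}{\sum_{j<t}\eta_j},\,E(r_{\rm H})\Big\},
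\qquad
r_{\rm H}=\frac\kappa2\Big(1+\frac{1+\kappa}{2\sqrt\kappa}\Big)\epsilon\sqrt d .
\end{equation}
We call the argument of $E$ in such a bound the \emph{exceptional radius}. The floor $E(r_{\rm H})$ is always at least $\kappa^2L\epsilon^2d/32$, and \eqref{eq:H} gives nothing when $\mu=0$ or when $f$ has a kink. Two questions are left open in \cite{H}: how other deterministic direction sets change the exceptional region, and whether the smoothness assumptions can be weakened.

This paper answers both. We say that a method has \emph{resolution $\epsilon$} if any two distinct points at which it evaluates $f$ are at distance at least $\epsilon$. A single central-difference stencil has this property. We impose it on the whole run, since exact values at nearby points of different stencils would reveal derivatives and make $\epsilon$ meaningless. Our contributions are the following.
\begin{enumerate}
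\item We construct a deterministic field of resolution $\epsilon$ for which the last-iterate certificate holds with exceptional radius $C\epsilon d$ for \emph{every} convex $f:\R^d\to\R$ with a minimizer (Theorems~\ref{thm:field} and~\ref{thm:main}). The floor depends only on the values of $f$ near $x_*$, however steep or irregular $f$ is elsewhere.
\item We give explicit stepsizes that attain a radius of the same order with no hypothesis on the trajectory. The floor is $O(G\epsilon d)$ for $G$-Lipschitz objectives. For $L$-smooth objectives we obtain $O(L\epsilon^2d\min\{\kappa,d\})$ with a constant stepsize, including the case $\kappa=\infty$ (Corollary~\ref{cor:smooth}).
\item We show that the radius and the smooth floor are optimal, up to logarithmic factors, among all deterministic methods of resolution $\epsilon$ (Theorem~\ref{thm:lower}). We also show that no field based on one coordinate stencil can remove $\kappa$ (Proposition~\ref{prop:coord}).
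\end{enumerate}
The price is a larger stencil: one value of the field costs $d^4$ evaluations up to logarithmic factors. The constant $C$ is also very large.

The construction does not try to approximate the gradient in norm. It maintains a polytope of approximate subgradients and takes differences in directions dual to the vertices. The finite-difference error is then a small combination of the vertices, which convexity absorbs. Each round either enlarges the polytope or halves a bound on its subgradient defect. Smoothness is replaced by a local ascent, which moves the stencil to a point where the differences are reliable.

\subsection{Relation to existing work}

The closest work is \cite{H}, whose framework we adopt. For smooth strongly convex objectives, the best deterministic finite-difference floor we know of comes from the theory of inexact gradients. A gradient error of norm $\zeta$ leads to a floor of order $\zeta^2/\mu$, even at an accelerated rate; see \cite{BBN,GDH}, and \cite{VTG} for adaptive methods. Central differences have $\zeta=O(L\epsilon\sqrt d)$, which gives $O(\kappa L\epsilon^2d)$. The branch $\kappa\le d$ of Corollary~\ref{cor:smooth} is this known bound, adapted to separated evaluations. The branch that does not depend on $\kappa$ is the improvement.

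With exact values at arbitrarily close points there is no floor \cite{Pro,Wu}. Finite resolution can also be treated as noise, because rounding the argument of a $G$-Lipschitz function by $\epsilon$ changes its value by at most $G\epsilon$. The deterministic reductions in \cite{NY,GLS} tolerate polynomially small noise. The randomized method of \cite{BLNR} reaches $O(d)$ times the noise level, and approximate subgradients are computed from noisy values by a randomized procedure in \cite{LSV}. Such bounds involve a global regularity constant. Our method is deterministic and its floor is local. On the Lipschitz class it matches the floor that \cite{BLNR} gives with randomization.

Several tools are borrowed. Moving a probe until it is blocked, and reading off a separating direction, goes back to Yudin and Nemirovski \cite{NY,GLS}. The determinant exchange is that of optimal design \cite{Fed} and is related to Vaidya's method \cite{Vai}. Lemma~\ref{lem:cluster} is an error-feedback expansion of the kind used in analog-to-digital conversion \cite{DDGV}, and Lemma~\ref{lem:set} uses Mat\'ern's thinning \cite{Mat}. Once the field is available, the mirror-descent analysis uses known arguments for inexact oracles \cite{DGN,Nes15}, normalized steps \cite[Sect.~3.2]{Nes04} and last iterates \cite{SZ}. The lower bound combines a hidden direction, as in \cite{NY,BF}, with smooth convex interpolation in the spirit of \cite{THG}.

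\subsection{Organization}

Section~\ref{sec:md} recalls the mirror update, and Section~\ref{sec:sets} introduces the sets on which $f$ is evaluated. Section~\ref{sec:results} states the results, which are proved in Sections~\ref{sec:pf-field}--\ref{sec:pf-lower}. Section~\ref{sec:disc} discusses their scope. The appendix constructs the evaluation set.

\section{Vector-Field Mirror Descent}\label{sec:md}

Throughout, $d\ge2$, the norm is Euclidean, $e_1,\dots,e_d$ is the standard basis, and $f:\R^d\to\R$ is convex. Constants in $O(\cdot)$ are absolute. The mirror map $\Phi$ is Legendre, with Bregman divergence $D_\Phi(y\|x)=\Phi(y)-\Phi(x)-\ip{\nabla\Phi(x)}{y-x}$. We assume that $x_1\in\operatorname{int}\operatorname{dom}\Phi$ and that $f$ has a minimizer $x_*\in\operatorname{dom}\Phi$, and we write $D_1=D_\Phi(x_*\|x_1)$. Stepsizes must keep the right side of \eqref{eq:md} in $\operatorname{int}\operatorname{dom}\Phi^*$. This is automatic when $\Phi$ is strongly convex.

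As in \cite{H}, let
\[
D_{f,\Omega}(y\|x_j):=f(y)-f(x_j)-\ip{\Omega_j}{y-x_j}.
\]
The trajectory-wise relative-smoothness condition of \cite{H} is
\begin{equation}\label{eq:RS}
\Delta_j:=D_{f,\Omega}(x_{j+1}\|x_j)-\eta_j^{-1}D_\Phi(x_{j+1}\|x_j)\le0 .
\end{equation}
For $y\in\operatorname{dom}\Phi$, the three-point identity reads
\begin{equation}\label{eq:three}
\eta_j\ip{\Omega_j}{x_{j+1}-y}=D_\Phi(y\|x_j)-D_\Phi(y\|x_{j+1})-D_\Phi(x_{j+1}\|x_j).
\end{equation}
Substituting the definitions gives the form used in \cite[Sect.~7]{H}:
\begin{equation}\label{eq:step}
f(x_{j+1})-f(y)=\frac{D_\Phi(y\|x_j)-D_\Phi(y\|x_{j+1})}{\eta_j}+\Delta_j-D_{f,\Omega}(y\|x_j).
\end{equation}

Condition \eqref{eq:RS} can fail for every stepsize. For $\Phi=\frac12\|\cdot\|^2$ and differentiable $f$, it implies $\ip{\nabla f(x_j)}{\Omega_j}\ge\frac12\|\Omega_j\|^2$ by convexity. For a quadratic with $\mu<L$, the field of \cite{H} equals $\alpha\nabla f$, and $\alpha$ is unbounded near the boundary of the exceptional set of that paper. No step is admissible where $\alpha>2$. We therefore also prove bounds that do not assume \eqref{eq:RS}.

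When $f$ has some regularity, we measure it by the second modulus of smoothness
\[
\omega(r):=\sup\{f(y+v)+f(y-v)-2f(y):y\in\R^d,\ \|v\|\le r\}\in[0,\infty].
\]
Thus $\omega(r)\le Lr^2$ if $f$ is $L$-smooth, and $\omega(r)\le2Gr$ if $f$ is $G$-Lipschitz. We have
\begin{equation}\label{eq:omega}
2\omega(r)\le\omega(2r),\qquad \omega(mr)\le m^2\omega(r)\quad(m=1,2,\dots).
\end{equation}
The first inequality holds because the second difference is convex in $v$ and vanishes at $v=0$. The second holds because the second difference with step $mv$ is the sum of those with step $v$ at the points $y+iv$, $|i|<m$, with weights $m-|i|$.

\section{Preliminaries on Evaluation Sets}\label{sec:sets}

All evaluations will be made on one fixed set. It must come close to every point, and closer still to every hyperplane through that point.

\begin{definition}
Let $\rho,h>0$. A set $Z\subset\R^d$ is \emph{$(\rho,h)$-piercing} if for all $y,a\in\R^d$ there is $z\in Z$ with
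\[
\|z-y\|\le\rho,\qquad |\ip a{z-y}|\le h\|a\|.
\]
We fix a rule for choosing such a point $z$.
\end{definition}

\begin{lemma}\label{lem:set}
There is an absolute constant $C_0$ such that, for every $d\ge2$ and $\epsilon>0$, some periodic set in $\R^d$ is $(C_0\epsilon,\epsilon/d)$-piercing and has all its mutual distances at least $\epsilon$.
\end{lemma}

The proof is in the appendix. A simpler example is the lattice $\epsilon\mathbb Z^d$, which is $(\epsilon\sqrt d,\epsilon/2)$-piercing. To see this, walk along the edges of a lattice cube containing $y$, from a vertex minimizing $\ip a\cdot$ to one maximizing it. Each edge changes $\ip a\cdot$ by at most $\epsilon\|a\|$.

In the next two lemmas, $Z$ is $(\rho,h)$-piercing.

\begin{lemma}\label{lem:cluster}
Let $M=\lceil\log_2(1+2\sqrt d)\rceil$. Given $y,a\in\R^d$, one can choose $z_1,\dots,z_M\in Z$ with
\[
\|z_i-y\|\le3\rho,\qquad|\ip a{z_i-y}|\le3h\|a\|,
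\]
whose weighted mean, with weights proportional to $2^{-i}$, is within $\rho/(2\sqrt d)$ of $y$.
\end{lemma}

\begin{proof}
Put $q_0=0$. Let $z_i$ be the point chosen for $y+2q_{i-1}$ and $a$, and put $q_i=y+2q_{i-1}-z_i$. Then $\|q_i\|\le\rho$, $|\ip a{q_i}|\le h\|a\|$ and $z_i-y=2q_{i-1}-q_i$, which gives the two bounds. The sum $\sum_{i=1}^M2^{-i}(z_i-y)$ telescopes to $-2^{-M}q_M$. Hence the weighted mean is within $\rho/(2^M-1)$ of $y$.
\end{proof}

\begin{lemma}\label{lem:hull}
Let $x\in\R^d$ and $t\ge0$. Choose a point of $Z$ within $\rho$ of each of the $2d$ points $x\pm(t+\rho)\sqrt d\,e_i$. The largest value of $f$ at the chosen points is at least $\max_{U_t(x)}f$.
\end{lemma}

\begin{proof}
Every unit vector $a$ has a coordinate of modulus at least $1/\sqrt d$. So some chosen point $z$ has $\ip a{z-x}\ge t$. The convex hull of the chosen points therefore contains $U_t(x)$.
\end{proof}

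\section{Finite-Difference Mirror Descent with an Adaptive Stencil}\label{sec:results}

\subsection{The vector field}

The following theorem is proved in Section~\ref{sec:pf-field}.

\begin{theorem}[Affine minorants from values on a piercing set]\label{thm:field}
There is an absolute constant $C_1$ with the following property. Let $Z$ be $(\rho,h)$-piercing and $r\ge C_1(\rho d+hd^2)$. Given $x\in\R^d$, $R\ge r$ and $\gamma>0$, a deterministic procedure evaluates the convex function $f$ only on $Z$ and returns a vector $\Omega$ and an evaluated point $z$ with $f(z)\ge f(x)$, such that for all $y\in U_R(x)$,
\begin{align}
f(y)&\ge f(z)+\ip\Omega{y-x}-r\|\Omega\|-\gamma,\label{eq:A1}\\
f(y)&\ge f(x)+\ip\Omega{y-x}-\omega(r)-\gamma.\label{eq:A2}
\end{align}
It uses $O\big(d^4\log^3(d+V_0/\gamma)\big)$ evaluations, where $V_0=\max_{U_{9R\sqrt d}(x)}f-f(x)$. It is given neither $V_0$ nor $\omega$.
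\end{theorem}

Apart from the tolerance $\gamma$, the error in \eqref{eq:A1} amounts to a translation by $r$. This is the source of the local floor. If $U_r(x_*)\subset U_R(x)$, take $y=x_*+r\Omega/\|\Omega\|$ in \eqref{eq:A1}, or $y=x_*$ if $\Omega=0$. We get
\begin{equation}\label{eq:interface}
\ip\Omega{x-x_*}\ge f(x)-f(x_*)-E(r)-\gamma .
\end{equation}
This is the generalized star-convexity inequality of \cite{H} with the additive defect $E(r)+\gamma$.

\subsection{Convergence guarantees}

Take $Z$ from Lemma~\ref{lem:set} and put $C=C_1(C_0+1)$. Fix any $r\ge C\epsilon d$, any $\gamma>0$, and a bound $R_0\ge\|x_1-x_*\|$. At step $j$, let $(\Omega_j,z_j)$ be the output of Theorem~\ref{thm:field} at $x_j$ with
\[
R_j=R_0+2r+\max_{i\le j}\|x_i-x_j\|.
\]
Then $U_{R_j}(x_j)$ contains $U_{2r}(x_*)$ and $x_1,\dots,x_j$. The evaluations for all the $\Omega_j$ lie in the same set $Z$, so together they have resolution $\epsilon$.

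\begin{theorem}[Exceptional radius $O(\epsilon d)$]\label{thm:main}
Let $f:\R^d\to\R$ be any convex function with a minimizer $x_*$. Run \eqref{eq:md} with the field above, and let $t\ge2$.
\begin{enumerate}
\item[(i)] For any Legendre $\Phi$ and any stepsizes satisfying \eqref{eq:RS} for $j<t$,
\[
f(x_t)-f(x_*)\le\frac{D_1}{\sum_{j<t}\eta_j}+E(r)+\gamma .
\]
\item[(ii)] Let $\Phi$ be $\sigma$-strongly convex. Take $\eta_j=\sigma r/\|\Omega_j\|$, and stop early if $\Omega_j=0$. If $t\ge2D_1/(\sigma r^2)$, the best point $\widehat z$ evaluated in the first $t$ steps satisfies
\[
f(\widehat z)-f(x_*)\le E(2r)+\gamma .
\]
\item[(iii)] Let $\Phi$ be $\sigma$-strongly convex, let $\omega(r)+\gamma\le\delta<\infty$, and take $\eta_j=\eta:=\sigma r^2/(6\delta)$. With $\bar x_t=(x_2+\dots+x_t)/(t-1)$,
\begin{equation}\label{eq:const}
f(\bar x_t)-f(x_*)\le\frac{D_1}{\eta(t-1)}+4\delta,\qquad
f(x_t)-f(x_*)\le\frac{D_1}{\eta(t-1)}+4\delta(1+\log t).
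\end{equation}
\end{enumerate}
\end{theorem}

Part (i) with $r=C\epsilon d$ is the counterpart of \eqref{eq:H}. As in \cite{H}, checking \eqref{eq:RS} requires the values of $f$ at the iterates. Parts (ii) and (iii) require no check and no evaluation outside $Z$. With $r=C\epsilon d$, the term $E(2r)$ in (ii) is $O(G\epsilon d)$ if $f$ is $G$-Lipschitz on $U_{2r}(x_*)$. It is $O(L_\nu(\epsilon d)^{1+\nu})$ if $\nabla f$ is $\nu$-H\"older with constant $L_\nu$ on that ball.

\begin{corollary}\label{cor:smooth}
Let $f$ be $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$ and $\kappa=L/\mu\in[1,\infty]$. Let $\Phi$ be $\sigma$-strongly convex. There is a deterministic field of resolution $\epsilon$ for which \eqref{eq:const} holds with
\[
\eta=\frac{\sigma}{12L},\qquad\delta=O\big(L\epsilon^2d\min\{\kappa,d\}\big).
\]
If also $\mu>0$ and $\Phi$ is $\beta$-smooth, then with $W=\lceil24\kappa\beta/\sigma\rceil$,
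\[
\min_{j\le t}f(x_j)-f(x_*)\le2^{-\lfloor(t-1)/W\rfloor}\big(f(x_1)-f(x_*)\big)+8\delta .
\]
\end{corollary}

\subsection{Optimality}

The next result applies to all deterministic methods, whether or not they are of the form \eqref{eq:md}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L>0$, $0\le\mu\le L/2$, $N\ge2$ and $k:=d/(36\log N)\ge2$. Consider a deterministic method of resolution $\epsilon$ that makes at most $N$ evaluations, the first at its starting point $0$, and returns an arbitrary point $\widehat x$. There is $f\in C^\infty(\R^d)$ with $\mu I\preceq\nabla^2f\preceq LI$ and $\|x_*\|\le\epsilon d^{3/2}$ for which
\[
f(\widehat x)-f(x_*)>\frac1{200}L\epsilon^2k\min\{\kappa,k\}.
\]
In particular, for $\mu=0$ this function satisfies $f(\widehat x)-f(x_*)>E\big(\epsilon d/(360\log N)\big)$.
\end{theorem}

Our methods are of this type, since $Z$ can be translated to contain the starting point. Take $\Phi=\frac12\|\cdot\|^2$, $R_0=\epsilon d^{3/2}$, $r=C\epsilon d$ and $\gamma=L\epsilon^2$. On the class in Theorem~\ref{thm:lower}, part (ii) of Theorem~\ref{thm:main} then uses a number of evaluations polynomial in $d$. Among methods with a polynomial budget, its radius is thus optimal within a factor $O(\log d)$.

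Finally, a change of stencil is necessary for \eqref{eq:interface}.

\begin{proposition}\label{prop:coord}
Let $0<\mu<L$, and let $\Omega$ be any function of the values $f(0)$ and $f(\pm\epsilon e_i)$, $i\le d$. There is $f\in C^\infty(\R^d)$ with $\mu I\preceq\nabla^2f\preceq LI$ such that
\[
\ip\Omega{0-x_*}\le0,\qquad f(0)-f(x_*)\ge\Big\lfloor\frac d2\Big\rfloor\frac{(L-\mu)^2\epsilon^2}{1600\,\mu}.
\]
\end{proposition}

\section{Proof of Theorem \ref{thm:field}}\label{sec:pf-field}

Fix
\[
s=\frac{2^{-18}}d,\qquad r_0=3\Big(\frac\rho s+\frac h{s^2}\Big),\qquad r_1=6\cdot2^{10}r_0 .
\]
The choice $C_1=2^{54}$ ensures $r\ge14r_1$.

\subsection{A key lemma}

The lemma below locates a subgradient, or its direction, to accuracy $O(s)$ in each of a given set of directions. We write $F^*$ for the convex conjugate of $F$, so that $F^*(\xi)=\ip\xi w-F(w)$ when $\xi\in\partial F(w)$.

\begin{lemma}\label{lem:probe}
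Let $z\in Z$, and let $S\succeq r_0I$ be a symmetric matrix. Let $F:\R^d\to\R$ be convex, with $F(0)=0$ and $F\le\bar F$ on $U_2(0)$, where $\bar F\ge2$. Let $\mathcal V=-\mathcal V\subset U_1(0)$ be a finite set containing $e_1,\dots,e_d$. Using $O(|\mathcal V|Ms^{-2}\log\bar F)$ evaluations of $F$ on $S^{-1}(Z-z)$, one can compute a vector $u$ and name one of the following statements that holds.
\begin{enumerate}
\item[(I)] There is $\xi$ with $F^*(\xi)\le1$ and $|\ip{u-\xi}v|\le12s$ for all $v\in\mathcal V$.
\item[(II)] $\|u\|=1$, and there are $\xi$ and $\Lambda\ge1/4$ with $F^*(\xi)\le2\Lambda$ and $|\ip{u-\xi/\Lambda}v|\le12s$ for all $v\in\mathcal V$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Clusters.}
Given $q\in\R^d$ and a unit vector $u$, apply Lemma~\ref{lem:cluster} with $y=z+Sq$ and $a=S^{-1}u$. Since $\|S^{-1}\|\le1/r_0$, we obtain $M$ points $w'\in S^{-1}(Z-z)$ with
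\begin{equation}\label{eq:cluster}
\|w'-q\|\le s,\qquad|\ip u{w'-q}|\le s^2,
\end{equation}
whose convex hull contains a point within $s/(2\sqrt d)$ of $q$. We call them the cluster at $q$ with normal $u$.

We shall use the following fact twice. Suppose that for each $v\in\mathcal V$ there is $q_v$ with $\|q_v\|\le s/(2\sqrt d)$ and $\ip\zeta{sv+q_v}\le6s^2$. Then
\begin{equation}\label{eq:absorb}
|\ip\zeta v|\le12s\quad(v\in\mathcal V),\qquad\|\zeta\|\le12s\sqrt d .
\end{equation}
Indeed, let $m=\max_{v\in\mathcal V}\ip\zeta v$. Then $\|\zeta\|\le m\sqrt d$, because $\pm e_i\in\mathcal V$. The hypothesis gives $m\le6s+m/2$.

\textbf{Step 2: Ascent against a paraboloid.}
Start at $w=0$. While $F(w)<1/3$, evaluate $F$ on the clusters at $w+sv$, $v\in\mathcal V$, with normal $e_1$. Move to the first of these points $w'$ that satisfies
\[
F(w')-\tfrac12\|w'\|^2\ge F(w)-\tfrac12\|w\|^2+s^2 .
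\]
After $i$ moves we have $F(w)\ge\frac12\|w\|^2+is^2$. Hence there are $O(s^{-2})$ moves, and $\|w\|^2<2/3$ as long as $F(w)<1/3$.

Suppose that no move is available. Take $\xi\in\partial F(w)$. Each cluster point has $\|w'-w\|\le2s$, so
\[
\ip\xi{w'-w}\le F(w')-F(w)\le\ip w{w'-w}+3s^2 .
\]
Averaging over each cluster shows that $\zeta=\xi-w$ satisfies \eqref{eq:absorb}. Moreover,
\[
F^*(\xi)=\|w\|^2+\ip\zeta w-F(w)\le\tfrac12\|w\|^2+\|\zeta\|\le\tfrac13+12s\sqrt d\le1 .
\]
So (I) holds with $u=w$, and we stop. Otherwise we reach a point with $F(w)\ge1/3$ and $0<\|w\|\le\sqrt{2/3}+2s\le1$.

\textbf{Step 3: Ascent along the sphere.}
At the current point put $u=w/\|w\|$ and $P=I-uu^\top$. Evaluate $F$ on the clusters at $u+sPv$, $v\in\mathcal V$, with normal $u$. Move to the first of these points $w'$ with $F(w')\ge(1+s^2)F(w)$, and repeat. By \eqref{eq:cluster}, every cluster point satisfies
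\[
\|w'-u\|\le2s,\qquad|\ip u{w'}-1|\le s^2,\qquad\text{and hence}\qquad\|w'\|^2\le1+6s^2 .
\]
Thus $\|w\|\le1+3s^2$ and $1/3\le F(w)\le\bar F$ throughout. After $O(s^{-2}\log\bar F)$ moves, no move is available.

At that point take $\xi\in\partial F(w)$ and put $\Lambda=\ip\xi u$. Since $F(0)=0$, we have $\Lambda\|w\|=\ip\xi w\ge F(w)\ge1/3$. Therefore $\Lambda\ge1/4$ and $F^*(\xi)\le\Lambda\|w\|\le2\Lambda$. For every cluster point,
\[
\ip\xi{w'}\le\ip\xi w+s^2F(w)\le(1+s^2)\Lambda\|w\|\le(1+5s^2)\Lambda .
\]
Put $\zeta=\xi/\Lambda-u$. As $\ip u{w'}\ge1-s^2$, we get $\ip\zeta{w'}\le6s^2$. Also $\zeta\perp u$, so $\ip\zeta{u+sPv}=\ip\zeta{sv}$. Averaging over each cluster gives \eqref{eq:absorb}, and (II) holds.
\end{proof}

\subsection{The procedure}

Lemma~\ref{lem:hull} with $t=0$ gives $z\in Z$ with
\[
f(z)\ge f(x),\qquad\|z-x\|\le\rho\sqrt d+\rho\le r_0 .
\]
Put $R'=2R$, so that $U_R(x)\subset U_{R'}(z)$. Apply Lemma~\ref{lem:hull} again, at $z$ with $t=4R'$. The points used lie in $U_{9R\sqrt d}(x)$. We obtain a number $V$ with
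\[
\max\Big\{\gamma,\ \max_{U_{4R'}(z)}f-f(z)\Big\}\le V\le\max\{\gamma,V_0\}.
\]
For the analysis, define the \emph{defect} of a vector $p$ by
\[
b(p):=\max_{\|v\|\le R'}\big\{f(z)+\ip pv-f(z+v)\big\}.
\]
The function $b$ is convex, nonnegative and $R'$-Lipschitz. It satisfies
\begin{equation}\label{eq:b}
R'\|p\|\le b(p)+V,\qquad b(0)\le V .
\end{equation}
For the first bound, take $v$ of length $R'$ parallel to $p$. For the second, use $f(z)-f(z+v)\le f(z-v)-f(z)$.

The state consists of $n=2d$ vectors $p_1,\dots,p_n$ and a number $B>0$. Initially the vectors are $\pm(V/R')e_i$, and $B=2V$. From the state we compute
\begin{gather*}
c=\frac1n\sum_kp_k,\qquad A=\sum_k(p_k-c)(p_k-c)^\top,\qquad\tau=\frac B6,\qquad\lambda=2^{-10}\tau,\\
S=(\lambda^2A^{-1}+r_0^2I)^{1/2},\qquad v_k=\lambda S^{-1}A^{-1}(p_k-c),\\
F(w)=\tau^{-1}\big(f(z+Sw)-f(z)-\ip c{Sw}\big).
\end{gather*}
The matrix $A$ is positive definite initially, and the determinant estimates below show that it remains so. Since $A$ and $S$ commute and $S\succeq\lambda A^{-1/2}$, we have $\|v_k\|\le\|A^{-1/2}(p_k-c)\|\le1$.

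To \emph{insert} a vector $p'$ means to put it in place of a $p_k$ that minimizes $(p_k-c)^\top A^{-1}(p_k-c)$, and to multiply $B$ by $1+1/d$. Each round executes the first of the following rules that applies.
\begin{enumerate}
\item[(a)] If $B\le\gamma/2$, return $\Omega=c$.
\item[(b)] If $A$ has a unit eigenvector $u$ with eigenvalue less than $(\lambda/R')^2$, insert $p'=c+2^7(\lambda/R')u$.
\item[(c)] Otherwise apply Lemma~\ref{lem:probe} to $F$ with $\mathcal V=\{\pm v_k\}\cup\{\pm e_i\}$, and let $u$ be its output.
\begin{itemize}
\item In case (I), put $m=c+\tau S^{-1}u$. Replace every $p_k$ by $\frac18p_k+\frac18c+\frac34m$, and halve $B$.
\item In case (II), put $p'=c+2^7\lambda S^{-1}u$. If $\|p'-c\|\ge\lambda/r_0$, return as $\Omega$ the longer of $c$ and $p'$. Otherwise insert $p'$.
\end{itemize}
\end{enumerate}
Every evaluation of $F$ in Lemma~\ref{lem:probe} is an evaluation of $f$ on $Z$.

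\subsection{Analysis of the procedure}

\noindent\textbf{Step 1: The invariant.}
We show that every state satisfies
\begin{equation}\label{eq:inv}
\frac1n\sum_kb(p_k)\le B,
\end{equation}
and that every vector $p'$ formed in a round has $b(p')\le2B$. The initial state satisfies \eqref{eq:inv} by \eqref{eq:b} and the Lipschitz bound. Assume \eqref{eq:inv} at the start of a round, so that $b(c)\le B$. Inserting a vector with $b(p')\le2B$ raises the mean defect by at most $2B/n=B/d$, and so preserves \eqref{eq:inv}. Under rule (b), we have $b(p')\le b(c)+2^7\lambda\le2B$.

For rule (c) we use two consequences of the definitions. For all $\xi,\zeta\in\R^d$,
\begin{gather}
b(c+\tau S^{-1}\xi)\le\tau F^*(\xi),\label{eq:conj}\\
\sum_i\ip\zeta{v_i}=0,\qquad\sum_i\ip\zeta{v_i}\,p_i=\lambda S^{-1}\zeta .\label{eq:frame}
\end{gather}
Inequality \eqref{eq:conj} follows on writing $v=Sw$ in the definition of $b$. In \eqref{eq:frame}, the first sum vanishes because $\sum_iv_i=0$. The second then equals $\sum_i(p_i-c)(p_i-c)^\top A^{-1}\lambda S^{-1}\zeta$. Now let $\xi$ be as in Lemma~\ref{lem:probe}, and put $g=c+\tau S^{-1}\xi$. The procedure does not know $g$.

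In case (I), we have $b(g)\le\tau$. By \eqref{eq:frame}, the new $k$th vector equals
\[
\frac18p_k+\frac34g+\sum_i\alpha_ip_i,\qquad\alpha_i=\frac1{8n}+\frac34\,2^{10}\ip{u-\xi}{v_i}.
\]
The $\alpha_i$ sum to $1/8$. They lie in $[0,1/(4n)]$, because $9\cdot2^{10}s\le1/(8n)$. This is therefore a convex combination. Averaging over $k$, the new mean defect is at most $B/8+3\tau/4+B/4=B/2$, as required.

In case (II), we have $b(g)\le2\Lambda\tau$. Put $\theta=1/(8\Lambda)\le1/2$. By \eqref{eq:frame},
\[
p'=\theta g+\sum_i\alpha_ip_i,\qquad\alpha_i=\frac{1-\theta}n+2^7\ip{u-\xi/\Lambda}{v_i}.
\]
The $\alpha_i$ sum to $1-\theta$. They lie in $[0,3/(2n)]$, because $12\cdot2^7s\le1/(2n)$. Hence $b(p')\le\tau/4+3B/2\le2B$.

\medskip\noindent\textbf{Step 2: The potential.}
We show that each round that does not return increases
\[
\Psi:=\log\det A-7d\log B
\]
by at least $1$. In case (I), the matrix $A$ is divided by $64$ and $B$ by $2$. The increase is $d\log2>1$.

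For an insertion, put $q=p'-c$. Under rule (b), we have $q^\top A^{-1}q\ge2^{14}$. In case (II),
\[
q^\top A^{-1}q+(r_0/\lambda)^2\|q\|^2=\lambda^{-2}\|Sq\|^2=2^{14},
\]
and $p'$ is inserted only if $\|q\|<\lambda/r_0$. So every insertion has $1+q^\top A^{-1}q\ge2^{14}$.

Write $\widehat p=(1,p-c)\in\R^{d+1}$, with $c$ the mean before the insertion. For any $n$ vectors, the Schur complement formula shows that $\det\sum_k\widehat p_k\widehat p_k^{\,\top}$ is $n$ times the determinant of their own matrix $A$. Before the insertion, $Q:=\sum_k\widehat p_k\widehat p_k^{\,\top}=\operatorname{diag}(n,A)$. The numbers $\widehat p_k^{\,\top}Q^{-1}\widehat p_k$ sum to $d+1$. The removed vector has the smallest of them, which is at most $(d+1)/(2d)\le3/4$. Removing it leaves a matrix $Q_-$ with $0\prec Q_-\preceq Q$ and $\det Q_-\ge\frac14\det Q$. Adding $p'$ multiplies the determinant by
\[
1+\widehat{p'}^{\top}Q_-^{-1}\widehat{p'}\ge1+q^\top A^{-1}q\ge2^{14}.
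\]
Thus $\Psi$ increases by at least $12\log2-7d\log(1+1/d)>1$.

\medskip\noindent\textbf{Step 3: The number of evaluations.}
By \eqref{eq:b} and \eqref{eq:inv}, we have $\operatorname{tr}A\le(\sum_k\|p_k\|)^2\le(n(B+V)/R')^2$. Hence
\[
\Psi\le2d\log\big(n(B+V)/R'\big)-7d\log B .
\]
The right side decreases in $B$. While $B>\gamma/2$, it is at most $2d\log(2nV/R')-7d\log(\gamma/2)$. Initially $\Psi\ge2d\log(V/R')-7d\log(2V)$. The procedure therefore returns within $2+2d\log(2n)+7d\log(4V/\gamma)$ rounds.

When rule (c) is used, $\|S\|\le R'+r_0\le2R'$. On $U_2(0)$, \eqref{eq:b} then gives
\[
F\le\frac{V+4R'\|c\|}\tau\le\frac{6(5V+4B)}B\le24+\frac{60V}\gamma .
\]
By Lemma~\ref{lem:probe}, a round costs $O(d^3\log d\,\log(2V/\gamma))$ evaluations. Multiplying by the number of rounds gives the stated bound.

\medskip\noindent\textbf{Step 4: The output.}
We claim that
\begin{equation}\label{eq:out}
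b(\Omega)\le\gamma/2+4r_1\|\Omega\|,\qquad2b(\Omega)\le\gamma+\omega(r/2).
\end{equation}
Under rule (a), we have $b(\Omega)\le\gamma/2$, which suffices. Otherwise $b(c)\le B$, $b(p')\le2B$, and $q=p'-c$ satisfies $\|q\|\ge\lambda/r_0=B/r_1$. Since $\|\Omega\|\ge\|q\|/2$, we get $b(\Omega)\le2B\le4r_1\|\Omega\|$. For $v=7r_1q/\|q\|$, the definition of $b$ gives
\[
\omega(r/2)\ge f(z+v)+f(z-v)-2f(z)\ge\ip qv-3B\ge4B\ge2b(\Omega).
\]
This proves \eqref{eq:out}.

For $y\in U_R(x)$ we have
\begin{equation}\label{eq:minor}
f(y)\ge f(z)+\ip\Omega{x-z}+\ip\Omega{y-x}-b(\Omega).
\end{equation}
Since $\|x-z\|\le r_0$ and $r_0+4r_1\le r$, the first bound in \eqref{eq:out} yields \eqref{eq:A1}. Next,
\[
f(x)\le2f(z)-f(2z-x)+\omega(r_0)\le f(z)+\ip\Omega{x-z}+b(\Omega)+\omega(r_0).
\]
Combining this with \eqref{eq:minor}, we get $f(y)\ge f(x)+\ip\Omega{y-x}-2b(\Omega)-\omega(r_0)$. By \eqref{eq:out} and \eqref{eq:omega},
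\[
2b(\Omega)+\omega(r_0)\le\gamma+2\omega(r/2)\le\gamma+\omega(r).
\]
This proves \eqref{eq:A2}. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:smooth}}

Write $a_j=f(x_j)-f(x_*)$.

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Part (i).}
Taking $y=x_j$ in \eqref{eq:step} and using $\Delta_j\le0$ gives $a_{j+1}\le a_j$. Taking $y=x_*$ and using \eqref{eq:interface} gives
\[
\eta_j\big(a_t-E(r)-\gamma\big)\le\eta_j\big(a_{j+1}-E(r)-\gamma\big)\le D_\Phi(x_*\|x_j)-D_\Phi(x_*\|x_{j+1}).
\]
Summing over $j<t$ proves the claim.

\medskip\noindent\textbf{Part (ii).}
If $\Omega_j=0$, then \eqref{eq:A1} at $y=x_*$ gives $f(z_j)\le f(x_*)+\gamma$. Otherwise put $u_j=\Omega_j/\|\Omega_j\|$. Strong convexity of $\Phi$ gives
\[
\sigma r\ip{u_j}{x_j-x_{j+1}}-D_\Phi(x_{j+1}\|x_j)\le\sigma r^2/2 .
\]
Together with \eqref{eq:three}, this yields
\[
\sigma r\ip{u_j}{x_j-x_*}\le D_\Phi(x_*\|x_j)-D_\Phi(x_*\|x_{j+1})+\sigma r^2/2 .
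\]
Summing, we find $j\le t$ with $\ip{u_j}{x_j-x_*}\le D_1/(\sigma rt)+r/2\le r$. For $y=x_*+2ru_j$ we then have $\ip{\Omega_j}{y-x_j}\ge r\|\Omega_j\|$. So \eqref{eq:A1} gives $f(z_j)\le f(y)+\gamma\le f(x_*)+E(2r)+\gamma$.

\medskip\noindent\textbf{Part (iii).}
We use only the following two facts, the second of which comes from \eqref{eq:A2}:
\begin{equation}\label{eq:two}
\omega(r)\le\delta,\qquad D_{f,\Omega}(y\|x_j)\ge-\delta\quad\text{for }y\in U_{R_j}(x_j).
\end{equation}
Put $v=x_{j+1}-x_j$ and $\ell=\|v\|/r$. The function $D_{f,\Omega}(\cdot\|x_j)$ is convex, vanishes at $x_j$, and is at least $-\delta$ on $U_r(x_j)$. Hence $D_{f,\Omega}(x_j-v\|x_j)\ge-\delta\max\{1,\ell\}$. By \eqref{eq:omega},
\[
D_{f,\Omega}(x_j+v\|x_j)\le\omega(\|v\|)-D_{f,\Omega}(x_j-v\|x_j)
\le\delta(1+\ell)^2+\delta\max\{1,\ell\}\le3\delta(1+\ell^2).
\]
Since $3\delta\ell^2=\sigma\|v\|^2/(2\eta)\le D_\Phi(x_{j+1}\|x_j)/\eta$, we get $\Delta_j\le3\delta$. For $y\in\{x_*,x_1,\dots,x_j\}$, identity \eqref{eq:step} now gives
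\begin{equation}\label{eq:onestep}
f(x_{j+1})-f(y)\le\eta^{-1}\big(D_\Phi(y\|x_j)-D_\Phi(y\|x_{j+1})\big)+4\delta .
\end{equation}
Let $T_m$ be the mean of $a_{t-m+1},\dots,a_t$. Summing \eqref{eq:onestep} with $y=x_*$ gives $T_{t-1}\le D_1/(\eta(t-1))+4\delta$. Jensen's inequality yields the first bound in \eqref{eq:const}.

For $1\le m\le t-2$, sum \eqref{eq:onestep} over $t-m\le j<t$ with $y=x_{t-m}$. This gives $T_m\le a_{t-m}+4\delta$. Since $(m+1)T_{m+1}=mT_m+a_{t-m}$, it follows that $T_m\le T_{m+1}+4\delta/(m+1)$. Therefore $a_t=T_1\le T_{t-1}+4\delta\log t$, which is the second bound. \qed

\medskip
The radii $R_j$, which enter the evaluation count, grow slowly. In (ii), each step has length at most $r$. In (iii), \eqref{eq:onestep} gives $\|x_j-x_*\|^2\le2D_1/\sigma+\frac43r^2j$.

\subsection{Proof of Corollary \ref{cor:smooth}}

If $\kappa>d$, apply Theorem~\ref{thm:main}(iii) with $r=C\epsilon d$, $\gamma=Lr^2$ and $\delta=2Lr^2$.

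Let $\kappa\le d$ and $\rho=C_0\epsilon$. Given $x$, choose $z\in Z$ within $\rho$ of $x$. For each $i\le d$, apply Lemma~\ref{lem:cluster} at $z+\rho e_i$ with $a=0$. The resulting points $z'$ lie within $4\rho$ of $z$. Their weighted mean is $z+\rho\tilde e_i$, where $\|\tilde e_i-e_i\|\le1/(2\sqrt d)$. Let $y_i$ be the corresponding weighted mean of the quotients $(f(z')-f(z))/\rho$. Smoothness gives $|y_i-\ip{\nabla f(z)}{\tilde e_i}|\le8L\rho$.

Define $\Omega$ by the equations $\ip\Omega{\tilde e_i}=y_i$. The matrix with rows $\tilde e_i$ is within $1/2$ of $I$ in operator norm. Hence
\[
\|\Omega-\nabla f(x)\|\le16L\rho\sqrt d+L\rho\le17L\rho\sqrt d .
\]
By strong convexity, for all $y$,
\[
f(y)-f(x)-\ip\Omega{y-x}\ge-\frac{\|\Omega-\nabla f(x)\|^2}{2\mu}\ge-\delta,\qquad\delta:=145\kappa L\rho^2d .
\]
So \eqref{eq:two} holds with $r=\sqrt{\delta/(2L)}$, and the proof of part (iii) applies.

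In both cases $\eta=\sigma/(12L)$. For the last claim, note that $D_\Phi(x_*\|x_i)\le\frac\beta2\|x_i-x_*\|^2\le\beta a_i/\mu$. Summing \eqref{eq:onestep} with $y=x_*$ over $i\le j<i+W$ gives an index $i'\in(i,i+W]$ with $a_{i'}\le a_i/2+4\delta$. Iterating $\lfloor(t-1)/W\rfloor$ times from $i=1$ proves the claim. \qed

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:coord}}\label{sec:pf-lower}

\subsection{Proof of Theorem \ref{thm:lower}}

Put
\[
\kappa_0=\min\{\kappa,k\},\quad\mu_0=\frac L{\kappa_0}\in\Big[\mu,\frac L2\Big],\quad
a=\frac L4,\quad\theta=\frac1{3\sqrt k},\quad\lambda=\frac{a\epsilon}{5\theta}.
\]

\noindent\textbf{Step 1: A hidden direction.}
Run the method on $f_0(x)=\frac12(\mu_0+a)\|x\|^2$. Let $z_1=0,z_2,\dots$ be the distinct evaluated points, and let $\widehat x$ be the output. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. For each fixed $v$, Hoeffding's inequality bounds the probability of $|\ip uv|>\theta\|v\|$ by $2e^{-d\theta^2/2}=2N^{-2}$. There are fewer than $N^2/2$ pairs of points. So some unit vector $u$ satisfies
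\begin{equation}\label{eq:hidden}
|\ip u{z_i-z_j}|\le\theta\|z_i-z_j\|\quad\text{for all }i,j .
\end{equation}
Changing its sign if necessary, we also have $\ip u{\widehat x}\le0$.

\medskip\noindent\textbf{Step 2: An interpolant.}
Define
\begin{gather*}
\psi_i(w)=a\ip{z_i}w-\frac a4\|z_i\|^2+\lambda\ip u{z_i},\qquad\psi=\max_i\psi_i,\\
H(x)=\min_w\big\{\psi(w)+a\|x-w\|^2\big\}-\lambda\ip ux .
\end{gather*}
The function $H$ is a Moreau envelope plus a linear function, so it is convex and $(L/2)$-smooth. For $i\ne j$, \eqref{eq:hidden} and $\|z_i-z_j\|\ge\epsilon$ give
\[
\psi_j(z_j/2)-\psi_i(z_j/2)=\frac a4\|z_i-z_j\|^2+\lambda\ip u{z_j-z_i}>0 .
\]
Thus $\psi=\psi_j$ near $z_j/2$. For $x$ near $z_j$, the minimum defining $H$ is therefore attained at $w=x-z_j/2$, and
\[
H(x)=\frac a2\|z_j\|^2+\ip{az_j-\lambda u}{x-z_j}.
\]
Let $\widetilde H$ be the convolution of $H$ with a smooth even probability density of small support. Then $\widetilde H$ is $C^\infty$, convex and $(L/2)$-smooth. It equals $H$ near each $z_j$, and it tends to $H$ pointwise as the support shrinks.

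Put $f=\frac{\mu_0}2\|\cdot\|^2+\widetilde H$. Then $\mu_0I\preceq\nabla^2f\preceq LI$ and $f(z_j)=f_0(z_j)$ for all $j$. So the method also returns $\widehat x$ on $f$. Since $f(0)=0$ and $\nabla f(0)=-\lambda u$,
\[
f(\widehat x)\ge-\lambda\ip u{\widehat x}\ge0,\qquad
\|x_*\|\le\frac\lambda{\mu_0}=\frac3{20}\epsilon\kappa_0\sqrt k\le\epsilon d^{3/2}.
\]

\noindent\textbf{Step 3: The gap.}
Let $t=\lambda/\mu_0$. By \eqref{eq:hidden} with $j=1$,
\[
\psi(tu)\le\max_{\ell\ge0}\Big\{(at+\lambda)\theta\ell-\frac a4\ell^2\Big\}
=\frac{\lambda^2}{\mu_0}\cdot\frac{\theta^2(a+\mu_0)^2}{a\mu_0}
\le\frac{\lambda^2}{\mu_0}\cdot\frac94\theta^2\kappa_0\le\frac{\lambda^2}{4\mu_0}.
\]
As $H(tu)\le\psi(tu)-\lambda t$, we obtain
\[
\frac{\mu_0}2t^2+H(tu)\le-\frac{\lambda^2}{4\mu_0}=-\frac9{1600}L\epsilon^2k\kappa_0 .
\]
If the support is small enough, then $f(x_*)\le f(tu)<-L\epsilon^2k\kappa_0/200$. This proves the first claim. The second follows from $E(\epsilon k/10)\le L\epsilon^2k^2/200$. \qed

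\subsection{Proof of Proposition \ref{prop:coord}}

Here subscripts denote coordinates. For $i\le\lfloor d/2\rfloor$ put $t_i=x_{2i-1}+2x_{2i}$, and define
\[
f_\pm(x)=\frac\mu2\|x\|^2+(L-\mu)\sum_i\Big[\frac{t_i^2}{20}
\pm\frac{2\epsilon^2}{5\pi^2}\Big(\sin\frac{\pi t_i}{2\epsilon}-\frac{x_{2i-1}}\epsilon\Big)\Big].
\]
Up to a linear term, each summand is a function of $t_i$ with second derivative in $[0,1/5]$. Since $\|(1,2)\|^2=5$, both functions satisfy the Hessian bounds. The expression in round brackets vanishes at $0$ and at every $\pm\epsilon e_j$. So $f_+$ and $f_-$ produce the same $\Omega$.

We have $f_-(x)=f_+(-x)$, so the two minimizers are opposite. One of them satisfies $\ip\Omega{-x_*}\le0$. Finally, set $(x_{2i-1},x_{2i})=\pm\alpha(2,-1)$ in every block, and set any remaining coordinate to $0$. Each block contributes $\frac52\mu\alpha^2-\frac{4(L-\mu)\epsilon}{5\pi^2}\alpha$ to $f_\pm$. The minimum over $\alpha$ is $-8(L-\mu)^2\epsilon^2/(125\pi^4\mu)$. Since $125\pi^4/8<1600$ and $f_\pm(0)=0$, the claim follows. \qed

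\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Why the radius is linear in the dimension}

In \cite{H}, the finite-difference error is controlled through the angle between $\nabla f(x)$ and $x-x_*$, and this brings in $\kappa$. Here the error is absorbed by the weights $1/n$ in the mean of $n=2d$ approximate subgradients. That requires accuracy of order $1/d$ in each dual direction. Lemma~\ref{lem:probe} delivers it with steps of relative length $s\asymp1/d$. The probed region must therefore be about $d$ times wider than the resolution, and Theorem~\ref{thm:lower} shows that such a factor is needed.

\subsection{Limitations and future directions}

The results concern the attainable floor and are not meant as a practical algorithm. The constants are very large and have not been optimized, and the stencil reaches distances of order $R\sqrt d$. We count only function evaluations. Rounding to the set of Lemma~\ref{lem:set} is a finite search that we have not shown to take polynomial time. On the lattice $\epsilon\mathbb Z^d$, rounding is immediate, and Theorem~\ref{thm:field} gives the radius $O(\epsilon d^2)$, again for every convex function.

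Three questions remain. The first is whether the factor $\log N$ between the upper and lower radii can be closed. The second is whether the lattice admits the radius $O(\epsilon d)$. The third is whether the factor $\log t$ in the last-iterate bound of \eqref{eq:const} can be removed without assuming \eqref{eq:RS}.

\appendix
\section{Proof of Lemma \ref{lem:set}}

By scaling, let $\epsilon=1$. Put $J=2000$. On the torus $\R^d/(20J\mathbb Z^d)$, take a Poisson process of intensity $1/\operatorname{vol}U_1(0)$. Keep the points that have no other point of the process within distance $1$. Let $Z$ be the periodic lift of the kept points. Its mutual distances are at least $1$. We show that it is $(6J,1/d)$-piercing with positive probability.

\medskip\noindent\textbf{Step 1: One point and one direction.}
Fix $y$ and a unit vector $a$. In the $(d-1)$-dimensional disc $\{y+v:v\perp a,\ \|v\|\le5J\}$, choose a maximal family of points $y_i$ with mutual distances at least $5$. The discs of radius $5$ about these points cover the large disc, so there are at least $J^{d-1}$ of them. Let
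\[
W_i=\big\{z:\|z-y_i\|<\tfrac12,\ |\ip a{z-y_i}|\le\tfrac1{2d}\big\}.
\]
This set contains an open ball of radius $1/2$ compressed by the factor $1/d$ along $a$. Hence $\operatorname{vol}W_i\ge2^{-d}d^{-1}\operatorname{vol}U_1(0)$.

The set $W_i$ holds at most one kept point, so the probability that it holds one equals the expected number. A point of the process is kept with probability $e^{-1}$, so the kept points have intensity $e^{-1}/\operatorname{vol}U_1(0)$. The probability is therefore at least $2^{-d}/(ed)$. These events depend only on the process in the balls $U_{3/2}(y_i)$, which are disjoint on the torus. They are thus independent. Except with probability at most
\[
\exp\Big(-\frac{(J/2)^{d-1}}{2ed}\Big),
\]
there is $z\in Z$ with
\begin{equation}\label{eq:hit}
\|z-y\|\le5J+\tfrac12,\qquad|\ip a{z-y}|\le\tfrac1{2d}.
\end{equation}

\noindent\textbf{Step 2: All points and directions.}
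A grid with $40Jd^2$ points per side is a $1/(4d)$-net of the torus. The unit sphere has a $1/(24Jd)$-net with at most $(1+48Jd)^d$ points. Together they give at most $(50Jd^2)^{2d}$ pairs $(y,a)$. The union bound over these pairs is less than $1$ provided that
\[
(J/2)^{d-1}>4ed^2\log(50Jd^2).
\]
For $d=2$, the left side is $1000$ and the right side is less than $600$. When $d$ increases by one, the left side is multiplied by $1000$ and the right side by less than $6$. So some realization satisfies \eqref{eq:hit} for all net pairs.

For arbitrary $y$ and unit $a$, take the nearest net points $y_0$ and $a_0$, and let $z$ satisfy \eqref{eq:hit} for them. Then $\|z-y\|\le6J$, and
\[
|\ip a{z-y}|\le|\ip{a_0}{z-y_0}|+\|y-y_0\|+\|a-a_0\|\,\|z-y\|
\le\frac1{2d}+\frac1{4d}+\frac1{4d}=\frac1d .
\]
This proves the lemma with $C_0=6J$. \qed

\end{document}
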